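# Hidden Convexity of Gromov-Wasserstein Distances: Global Optimality and Polynomial-Time Alignment with a Radial Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic Gromov-Wasserstein (GW) distance is the value of a nonconvex program that is NP-hard in general. Its structural and statistical theory concerns global minimizers, whereas practical solvers return stationary points. We show that the nonconvexity can be removed when one marginal is a standard reference law, such as an isotropic Gaussian or the uniform law on a ball or a sphere. For an arbitrary second marginal of no larger dimension, the GW problem is equivalent to a convex program over positive semidefinite matrices. Consequently, every stationary coupling with a full-rank cross-correlation matrix is globally optimal. In the semi-discrete case, a small modification of the usual alternating algorithm reaches the global optimum to accuracy $\varepsilon$ in time polynomial in the dimension, the number of atoms, and $1/\varepsilon$. The main tool is a concavity theorem for optimal transport from laws such as that of $(X,\|X\|^2)$, proved through a twisted $L^2$ estimate on the facets of a Laguerre diagram.

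## 1 Introduction

The Gromov-Wasserstein (GW) distance of Mémoli [16] compares two metric measure spaces by searching for the coupling that best preserves pairwise distances. For probability measures $\mu_0$ on $\mathbb R^{d_0}$ and $\mu_1$ on $\mathbb R^{d_1}$, its quadratic version is

$$\mathsf D(\mu_0,\mu_1)^2=\min_{\pi\in\Pi(\mu_0,\mu_1)}\operatorname{dis}(\pi),\qquad \operatorname{dis}(\pi)=\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi\otimes\pi, \tag{1}$$

where $\Pi(\mu_0,\mu_1)$ is the set of couplings. The objective is concave in $\pi$, and minimizing it is NP-hard [15].

Rioux, Goldfeld, and Kato [19] proposed the semi-discrete regime, with $\mu_0$ continuous and $\mu_1$ finitely supported, as a setting where GW should behave like classical optimal transport (OT). They obtained optimal maps, parametric rates, and limit laws. Their maps and limit laws are expressed through the global minimizers of a nonconvex function $\Phi$ of a $d_0\times d_1$ matrix. They give a necessary fixed-point condition for these minimizers, but no way to find or recognize one. Thus the feature that makes semi-discrete OT usable, its reduction to a finite-dimensional convex program, had no GW counterpart.

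We provide this counterpart when $\mu_0$ is a radial law whose density is log-concave in $\|x\|^2$, or is uniform on a sphere. The target is arbitrary, subject only to $d_1\le d_0$. Our main results are as follows.

- $\Phi(A)$ is a convex function of the Gram matrix $A^\intercal A$ (Theorem 1).
- The fixed-point condition of [19] is also sufficient at full rank, and the semi-discrete problem has no spurious local minima (Theorem 3).
- The semi-discrete problem can be solved globally in polynomial time, with the dimension part of the input (Theorem 4).

Convexity extends to non-Euclidean finite targets and to every level of entropic regularization. None of the hypotheses of radial symmetry, log-concavity, and $d_1\le d_0$ can simply be dropped.

**Literature review.** The function $\Phi$ was introduced in [27] and studied further in [19, 21]. Searching over its argument, or over the cross-correlation matrix as in [22], solves (1) globally, but the available guarantees are exponential in the dimension. The entropic version of $\Phi$ is known to be convex when the regularization is large enough [20]. Exact solutions are known when both marginals are special: two rotationally invariant laws [23], two spheres [1], or two Gaussians under the inner product cost [7, 8]. Full-rank cross-correlation appears in [10, 25] as a hypothesis on a plan already known to be optimal. Here it certifies optimality.

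Concavity in a covariance matrix is classical for the maximal correlation of two Gaussians [3]. For Gaussian spin glasses, Auffinger and Chen [2] proved that the limiting free energy is concave in the squared inverse temperature. Chen, Ho, and Issa [6, Proposition 5.5 and Remark 5.6] recently proved concavity in the covariance at finite volume. Their result is the closest to our Theorem 2, and we claim no novelty for the case of that theorem in which $X$ is Gaussian and independent of the auxiliary variable $R$. That case does not cover (1), even for a Gaussian source, because the GW cost requires $R=\|X\|^2$.

Our proof is a real-variable form of the $L^2$ method of Hörmander and Demailly [9, 13], with two weights as in Ohsawa and Takegoshi [17]. Deriving concavity from an $L^2$ bound goes back to Brascamp and Lieb [4].

## 2 Notation and preliminaries

We write $\mathbb S_+^d$ for the cone of positive semidefinite $d\times d$ matrices, $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $M_p(\mu)=\int\|x\|^p\,d\mu$. A measure is *log-concave* if it has a log-concave density with respect to Lebesgue measure on some affine subspace. Point masses are included. Marginals and convolutions of log-concave functions are log-concave [18]. The constants $c,C>0$ may change between occurrences.

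### 2.1 Optimal transport

For laws $\alpha,\nu$ on the same Euclidean space with finite second moments, let

$$\mathsf{MC}(\alpha,\nu)=\max_{\pi\in\Pi(\alpha,\nu)}\int\langle z,y\rangle\,d\pi .$$

This maximal correlation is jointly continuous in the 2-Wasserstein distance $\mathsf W_2$. If $\nu=\sum_{i=1}^Nw_i\delta_{y_i}$ with all $w_i>0$, Kantorovich duality [26, Theorem 5.10] gives

$$\mathsf{MC}(\alpha,\nu)=\min_{\psi\in\mathbb R^N}\Big\{\int\max_i\{\langle z,y_i\rangle-\psi_i\}\,d\alpha(z)+\sum_iw_i\psi_i\Big\}. \tag{2}$$

Given a minimizer $\psi$, a coupling is optimal exactly when it sends almost every $z$ to atoms attaining the inner maximum.

### 2.2 Gromov-Wasserstein distance

By translation invariance, we take $\mu_0,\mu_1$ to be centered, with finite fourth moments. Put $\Sigma_\pi=\int xy^\intercal d\pi$ and $c_A(x,y)=-4\|x\|^2\|y\|^2-32x^\intercal Ay$. Expanding (1) as in [27] gives

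$$\operatorname{dis}(\pi)=\mathsf D_1-4\int\|x\|^2\|y\|^2d\pi-8\|\Sigma_\pi\|_F^2,$$

where $\mathsf D_1=\sum_{i=0,1}\iint\|u-u'\|^4\,d\mu_i\otimes\mu_i-4M_2(\mu_0)M_2(\mu_1)$. Hence

$$L(A,\pi):=32\|A\|_F^2+\int c_A\,d\pi=\operatorname{dis}(\pi)-\mathsf D_1+32\big\|A-\tfrac12\Sigma_\pi\big\|_F^2. \tag{3}$$

Writing $\mathsf{OT}_A$ for the OT problem with cost $c_A$, we obtain

$$\mathsf D(\mu_0,\mu_1)^2=\mathsf D_1+\min_{A\in\mathbb R^{d_0\times d_1}}\Phi(A),\qquad \Phi(A)=32\|A\|_F^2+\mathsf{OT}_A(\mu_0,\mu_1).$$

We call $\pi$ *stationary* if it solves $\mathsf{OT}_A(\mu_0,\mu_1)$ for $A=\frac12\Sigma_\pi$. This is the first-order condition for (1), since for this $A$ and every coupling $\pi'$,

$$\operatorname{dis}\big(\pi+t(\pi'-\pi)\big)=\operatorname{dis}(\pi)+t\int c_A\,d(\pi'-\pi)-8t^2\|\Sigma_{\pi'}-\Sigma_\pi\|_F^2. \tag{4}$$

## 3 Structural properties

**Assumption 1.** *The law $\mu_0$ is either uniform on a sphere centered at $0$, or has a density $p(\|x\|^2)$ with $p:(0,\infty)\to[0,\infty)$ log-concave. Moreover, $d_1\le d_0$.*

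This covers isotropic Gaussians, uniform laws on balls and shells, and densities proportional to $e^{-\|x\|^a}$ with $a\ge2$. One may replace $\mathbb R^{d_1}$ by the span of the support of $\mu_1$. There is no restriction on the number, weights, or norms of the atoms.

**Theorem 1** (Hidden convexity). *Under Assumption 1, there is a continuous convex function $\Psi$ on $\mathbb S_+^{d_1}$ such that*

$$\Phi(A)=\Psi(A^\intercal A)\quad\text{for all }A\in\mathbb R^{d_0\times d_1}.$$

*In particular, $\mathsf D(\mu_0,\mu_1)^2=\mathsf D_1+\min\Psi$, every local minimizer of $\Phi$ is global, and the Gram matrices of the minimizers form a convex set.*

That $\Phi$ depends only on $A^\intercal A$ follows from rotational invariance. The content of the theorem is convexity. Since $c_A$ is bilinear in $(x,\|x\|^2)$ and $(y,\|y\|^2)$, convexity reduces to a statement about maximal correlations, which we prove for the following class.

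**Definition 1** (Admissible pairs). *A square-integrable random vector $(X,R)\in\mathbb R^d\times\mathbb R^m$ is admissible if $(OX,R)$ has the same law as $(X,R)$ for every orthogonal $O$, and $(\frac12\|X\|^2,R)$ has law $s^{d/2-1}\kappa(ds,dr)$ for a log-concave measure $\kappa$ on $(0,\infty)\times\mathbb R^m$.*

The model case is a density $f(\frac12\|x\|^2,r)$ with $f$ log-concave. Under Assumption 1, the pair $(X,\|X\|^2)$ with $X\sim\mu_0$ is admissible. Indeed, $\kappa$ is then a point mass, or is proportional to $p(2s)\,ds$ on the line $r=2s$.

**Theorem 2** (Concavity of maximal correlation). *Let $(X,R)$ be admissible and let $\nu$ be any law on $\mathbb R^{d+m}$ with finite second moment. Then*

$$F_\nu(B)=\mathsf{MC}\big(\operatorname{Law}(B^{1/2}X,R),\nu\big)$$

*is concave on $\mathbb S_+^d$.*

The proof is in Appendix A.1. For finitely supported $\nu$, the second variation of (2) has a negative part, from the curvature of $B\mapsto B^{1/2}$. It also has a positive part, from the motion of the facets of the Laguerre cells. We show that $\psi$ can always be adjusted so that the negative part dominates. Theorem 1 is deduced in Appendix A.2.

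We next return to couplings. The first statement below is a converse, at full rank, to the necessary condition in [19, Theorem 1].

**Theorem 3** (Global optimality). *Let Assumption 1 hold.*

1. *Every stationary coupling $\pi$ with $\operatorname{rank}\Sigma_\pi=d_1$ solves (1).*
2. *If $\mu_0$ has a density and $\mu_1$ is finitely supported, then every local minimizer of $\operatorname{dis}$ on $\Pi(\mu_0,\mu_1)$, in the weak topology, solves (1).*

A candidate Gromov-Monge map with full-rank cross-correlation can therefore be certified by one linear OT problem. For example, this solves the GW problem against the vertices of any regular polytope.

**Corollary 1** (Symmetric targets). *Under Assumption 1, let $\mu_1$ be uniform on the orbit $\{y_1,\dots,y_N\}$, $N\ge2$, of a unit vector under a finite irreducible subgroup of $O(d_1)$. Let $x'$ denote the first $d_1$ coordinates of $x$. Then $x\mapsto\operatorname{argmax}_{y_i}\langle x',y_i\rangle$ is a Gromov-Monge map, and*

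$$\mathsf D(\mu_0,\mu_1)^2=\mathsf D_1-4M_2(\mu_0)-\frac8{d_1}\Big(\int\max_i\langle x',y_i\rangle\,d\mu_0\Big)^2 .$$

Theorem 3 and Corollary 1 are proved in Appendix A.3. Theorem 2 also yields two extensions, proved in Appendix A.4.

**Proposition 1** (Entropic and non-Euclidean problems). *Let $\mu_0$ be as in Assumption 1 and let $\mu_1$ have $N$ atoms.*

1. *Suppose $d_1\le d_0$. For every $\lambda>0$, $\Phi(A)$ remains a convex function of $A^\intercal A$ when $\lambda\,\mathsf{KL}(\pi\|\mu_0\otimes\mu_1)$ is added to the objective of $\mathsf{OT}_A$.*
2. *Suppose $\mu_1$ lives on an arbitrary $N$-point metric space, whose metric replaces $\|y-y'\|$ in (1), and $d_0\ge N-1$. Then $\mathsf D^2$ is, up to an explicit constant, the minimum of the function (14) below, and that function is convex in the Gram matrix of its argument.*

**Remark 1** (Role of the hypotheses).

*Dimension and symmetry.* Let $\mu_0$ be uniform on $\{-1,1\}$, and let $\mu_1=\sum_i\frac{w_i}2(\delta_{y_i}+\delta_{-y_i})$ with $\|y_i\|=1$. Then (1) amounts to maximizing $\|\sum_i\sigma_iw_iy_i\|^2$ over signs $\sigma_i$. Taking the vectors $w_iy_i$ proportional to the rows of an oriented incidence matrix gives Max-Cut. So the problem is NP-hard without $d_1\le d_0$. Exchanging the marginals shows that it is also NP-hard without radial symmetry.

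*Log-concavity.* Let $\mu_0$ put masses $\frac23$ and $\frac13$ uniformly on the spheres of radii $1$ and $1+\tau$, and let $\mu_1=\frac23\delta_{-1}+\frac13\delta_2$. For small $A$, sending the outer sphere to $2$ solves $\mathsf{OT}_A$, and this plan has $\Sigma_\pi=0$. Thus $\Phi(A)=\Phi(0)+32\|A\|_F^2$ near $0$. For small $\tau$ this local minimum is not global. Indeed, $\int\|x\|^2y^2d\pi$ varies by $O(\tau)$ over couplings, whereas sending a cap of each sphere to $2$ keeps $\|\Sigma_\pi\|_F$ bounded below.

**Remark 2** (Uniqueness). The convex set in Theorem 1 need not be a singleton. Take $\mu_0$ uniform on the circle, and let $\mu_1$ be the centered version of $\frac12\delta_{(0,0)}+\frac14\delta_{(1,0)}+\frac14\delta_{(0,1)}$. Sending any two disjoint quarter circles to the two lighter atoms is optimal, and the Gram matrix depends on the angle between them.

## 4 Computational and statistical properties

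In this section, Assumption 1 holds and $\mu_1$ has $N$ atoms. We rescale so that $M_4(\mu_0)\le1$ and the atoms lie in the unit ball. The constant $\mathsf D_1$ involves $\mu_0$ only through $M_2(\mu_0)$ and $M_4(\mu_0)$, which we regard as known.

### 4.1 Global convergence

Let $\hat\mu_{0,n}$ be the empirical measure of $n$ independent samples from $\mu_0$. Let $[A]_\delta$ be obtained from a singular value decomposition of $A$ by raising each of its $d_1$ singular values to at least $\delta$. Starting from $A_0=[0]_\delta$, iterate

$$\pi_k\ \text{ solves }\ \mathsf{OT}_{A_k}(\hat\mu_{0,n},\mu_1),\qquad A_{k+1}=\big[\tfrac12\Sigma_{\pi_k}\big]_\delta. \tag{5}$$

Apart from the floor $\delta$, this is ordinary alternating minimization of $L$. Each step consists of an $n\times N$ transportation linear program and a singular value decomposition.

**Theorem 4** (Polynomial-time alignment). *There is a universal constant $C$ with the following property. Let $0<\varepsilon\le\frac1{16}$, $\delta=\sqrt{\varepsilon/d_1}$, and*

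$$n\ge C\,d_1^3(N+d_0d_1)\log(2N)\,\varepsilon^{-7},\qquad k\ge d_1^{3/2}\varepsilon^{-5/2}\log(1/\varepsilon).$$

*With probability at least $0.9$,*

$$\big|\mathsf D_1+32\|A_k\|_F^2+\mathsf{OT}_{A_k}(\hat\mu_{0,n},\mu_1)-\mathsf D(\mu_0,\mu_1)^2\big|\le C\varepsilon,$$

*and every solution $\pi$ of $\mathsf{OT}_{A_k}(\mu_0,\mu_1)$ satisfies $\operatorname{dis}(\pi)\le\mathsf D(\mu_0,\mu_1)^2+C\varepsilon$.*

The empirical problem need not be convex. The proof (Appendix A.5) only uses that it is uniformly close to one that is. As in other analyses of hidden convexity [11], each iterate is compared with a short step in the convex parametrization. We have not optimized the exponents.

### 4.2 Sample complexity

The parametric rates in [14, 19] concern the exact plug-in estimator, whose evaluation requires a global GW solver. Against a radial reference, the parametric rate is attained in polynomial time.

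**Corollary 2** (Computable estimator). *Suppose that $\mu_0$ can be sampled and that $\mu_1$ is observed through $\ell$ independent samples. There is an estimator, computable in time polynomial in $\ell,N,d_0$, that lies within $C\sqrt{N/\ell}$ of $\mathsf D(\mu_0,\mu_1)^2$ with probability at least $0.8$. The constant $C$ is universal.*

See Appendix A.6 for the proof.

## 5 Conclusion

Against the standard radial reference laws, quadratic GW alignment with any target of no larger dimension is a convex problem in the Gram matrix of the cross-correlation. This gives a certificate of global optimality, exact solutions for symmetric targets, and a polynomial-time algorithm in every dimension. We have not determined the weakest condition on the radial profile that gives convexity, nor the targets for which the optimal Gram matrix is unique.

## A Proof of main results

### A.1 Proof of Theorem 2

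We first reduce to a smooth source. We then prove an $L^2$ estimate for smooth convex potentials, transfer it to Laguerre diagrams, and bound the second variation.

#### A.1.1 Reduction

Concavity passes to pointwise limits and $\mathsf{MC}$ is $\mathsf W_2$-continuous. We may therefore assume that $\nu=\sum_iw_i\delta_{y_i}$, with finitely many distinct atoms and positive weights.

We may likewise restrict $\kappa$ to a large compact box in $(0,\infty)\times\mathbb R^m$, convolve it with a Gaussian of small variance, and renormalize. The resulting laws of $(X,R)$ converge in $\mathsf W_2$ as the variance vanishes and then the box grows. So we assume that $z=(x,r)$ has density

$$\rho(z)=f(s,r),\qquad s=\tfrac12\|x\|^2,$$

where $f$ is the convolution of a compactly supported log-concave measure with an isotropic Gaussian on $\mathbb R^{1+m}$. Define

$$P(s,r)=\int_s^\infty f(s',r)\,ds',\qquad W(s,r)=\int_s^\infty P(s',r)\,ds'.$$

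These functions are smooth, positive, and log-concave in $(s,r)$, by [18]. We also regard them as functions of $z$, and $\nabla$ always denotes differentiation in $z$. Thus $\nabla_xP=-x\rho$ and $\nabla_xW=-xP$. Both $\rho$ and $P$ are at most $Ce^{-c\|z\|^2}$. Moreover,

$$W\le CP,\qquad \|\nabla W\|+\frac WP\|\nabla P\|\le C(1+\|z\|)P. \tag{6}$$

To see this, note that $f$ is a mixture of Gaussians with centers in a compact set. For $s\ge0$, the bounds $W\le CP$ and $\|\nabla_rf\|\le C(1+\|r\|)f$ hold uniformly for each component, and the latter passes to $P$ and $W$ by integration. Finally, log-concavity of $W$ in $s$ gives $Wf\le P^2$, which controls $(W/P)\nabla_xP$.

Fix a symmetric $d\times d$ matrix $H$, extended by zero to $\mathbb R^{d+m}$. Let $\Lambda$ be the orthogonal projection onto the $x$-coordinates, so that $H=H\Lambda$. For a matrix field $S$, set $(\operatorname{div}S)_i=\sum_k\partial_kS_{ik}$. A *test flux* is a vector field $J=\operatorname{div}S'$ with $S'$ smooth, compactly supported, and antisymmetric. An antisymmetric field $\Theta$ is *closed* if $\partial_l\Theta_{ik}+\partial_i\Theta_{kl}+\partial_k\Theta_{li}=0$ for all $i,k,l$, in the sense of distributions.

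#### A.1.2 A twisted $L^2$ estimate

**Lemma 1.** *Let $\varphi$ be smooth on $\mathbb R^{d+m}$ and suppose that $G=\nabla^2\varphi$ satisfies $cI\preceq G\preceq CI$. Write $\langle a,b\rangle_G=a^\intercal Gb$. For every test flux $J$,*

$$\Big(\int\langle Hz,J\rangle_G\,dz\Big)^2\le\int\langle H^2z,\nabla\varphi\rangle\,\rho\,dz\ \int\frac{\|J\|_G^2}{\rho}\,dz. \tag{7}$$

*Proof.* We repeatedly use that $\partial_lG_{ij}$ is symmetric in all three indices.

*Step 1: choosing a potential for $J$.* Write $J=\operatorname{div}(PS_0)$ with $S_0$ smooth, compactly supported, and antisymmetric. Give the antisymmetric fields in $L^2(P\,dz)$ the equivalent inner product

$$\int P\operatorname{tr}(S^\intercal GS')\,dz=\tfrac12\int P\,\langle S,\,GS'+S'G\rangle_F\,dz.$$

Let $S$ be the orthogonal projection of $S_0$ onto the closed subspace $\{S':GS'+S'G\text{ is closed}\}$. The map $S'\mapsto GS'+S'G$ is boundedly invertible on antisymmetric fields. Hence

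$$\int P\,\langle S-S_0,\Theta\rangle_F\,dz=0\quad\text{for every closed }\Theta\in L^2(P\,dz).$$

Taking $\Theta_{ik}=\partial_k\alpha_i-\partial_i\alpha_k$ with $\alpha$ smooth and compactly supported shows that $\operatorname{div}(PS)=J$. The same formula with $\alpha=GHz$ gives the bounded closed field $\Theta=GH-HG$. Integrating by parts against $PS_0$, we therefore get

$$\int\langle Hz,J\rangle_G\,dz=-\int P\,\langle S_0,GH\rangle_F\,dz=-\int P\,\langle S,GH\rangle_F\,dz. \tag{8}$$

The conditions "$\operatorname{div}(PS)=J$" and "$GS+SG$ is closed" form a first-order system with smooth coefficients. Its symbol is injective. Indeed, if it annihilates $S$ at $\xi\ne0$, then $S\xi=0$ and $GS+SG=\xi a^\intercal-a\xi^\intercal$ for some $a$. This forces $\operatorname{tr}(S^\intercal GS)=0$, so $S=0$. By interior elliptic regularity, the field $S$ is smooth.

*Step 2: a Bochner identity.* In this step, repeated indices are summed. Put

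$$v=\operatorname{div}S,\qquad T=S^\intercal GS,\qquad \mathcal R=G_{ij}\,\partial_lS_{ik}\,\partial_kS_{jl}.$$

Let $U_k=G_{ij}(\partial_lS_{ik})S_{jl}$ and $V_k=S_{ik}G_{ij}v_j$. Derivatives of $G$ vanish when contracted with both indices of $S$. Consequently,

$$\operatorname{div}T=U+V,\qquad \operatorname{div}U=\mathcal R+G_{ij}S_{ik}\partial_kv_j,\qquad \operatorname{div}V=\|v\|_G^2+G_{ij}S_{ik}\partial_kv_j.$$

Thus $\operatorname{div}(\operatorname{div}T-2V)=\mathcal R-\|v\|_G^2$. For every smooth compactly supported $g$, it follows that

$$\int g\,\mathcal R\,dz=\int\mathcal B(g)\,dz,\qquad \mathcal B(g):=g\|v\|_G^2+2\langle S\nabla g,v\rangle_G+\langle\nabla^2g,T\rangle_F. \tag{9}$$

*Step 3: $\mathcal R\ge0$.* Fix a point and choose orthonormal coordinates in which $G=\operatorname{diag}(a_i)$ at that point. Then $\mathcal R=\sum_{i,k,l}a_i\,\partial_lS_{ik}\,\partial_kS_{il}$. Terms with $k=l$ are nonnegative, and terms with $i\in\{k,l\}$ vanish. A triple of distinct indices $\{i,k,l\}$ contributes $-\mathcal Q(\xi,\xi)$, where

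$$\xi=(\partial_lS_{ik},\ \partial_iS_{kl},\ \partial_kS_{li}),\qquad \mathcal Q=\begin{pmatrix}0&a_k&a_i\\a_k&0&a_l\\a_i&a_l&0\end{pmatrix}.$$

This matrix has trace zero and positive determinant, so it has exactly one positive eigenvalue. Also $\mathcal Q(\mathbf 1,\mathbf 1)>0$ for $\mathbf 1=(1,1,1)$.

In the cyclic sum expressing that $GS+SG$ is closed, the derivatives of $G$ cancel in pairs. What remains is

$$(a_i+a_k)\xi_1+(a_k+a_l)\xi_2+(a_l+a_i)\xi_3=0,$$

that is, $\mathcal Q(\xi,\mathbf 1)=0$. Lemma 4 in Appendix B gives $\mathcal Q(\xi,\xi)\le0$.

*Step 4: a pointwise bound.* We claim that

$$\mathcal B(W)\le\frac{\|J\|_G^2}{\rho}-P\operatorname{tr}(\Lambda T). \tag{10}$$

Write $(q_0,\dots,q_m)=(s,r)$. Let $W_a$ and $W_{ab}$ denote derivatives in these variables, and put $\theta_a=S\nabla q_a$. Since $\nabla^2s=\Lambda$ and $W_0=-P$,

$$\mathcal B(W)+P\operatorname{tr}(\Lambda T)=W\|v\|_G^2+2\sum_aW_a\langle\theta_a,v\rangle_G+\sum_{a,b}W_{ab}\langle\theta_a,\theta_b\rangle_G. \tag{11}$$

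The coefficient matrix on the right is

$$\begin{pmatrix}W&(W_b)_b\\(W_a)_a&(W_{ab})_{a,b}\end{pmatrix}.$$

Its Schur complement $(W_{ab}-W_aW_b/W)$ is negative semidefinite, by log-concavity. So it has exactly one positive eigenvalue. Its diagonal entry $W_{00}=\rho$ is positive.

Apply Lemma 4, with the basis vector of that entry, to each coordinate of $(G^{1/2}v,G^{1/2}\theta_0,\dots,G^{1/2}\theta_m)$, and sum. This bounds (11) by

$$\rho^{-1}\Big\|W_0v+\sum_aW_{0a}\theta_a\Big\|_G^2 .$$

The vector inside the norm is $-(Pv+S\nabla P)=-J$, which proves (10).

*Step 5: integration.* Let $0\le\chi\le1$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. Put $\chi_K=\chi(\cdot/K)$. Then

$$\mathcal B(\chi_KW)-\chi_K\mathcal B(W)=2\langle S\nabla\chi_K,\,Wv+S\nabla W\rangle_G+W\langle\nabla^2\chi_K,T\rangle_F.$$

This is supported in $K\le\|z\|\le2K$. For large $K$ we have $J=0$ there, so $Wv=-(W/P)S\nabla P$. By (6) and $\|\nabla\chi_K\|\le C/K$, the display is bounded in absolute value by $CP\|S\|_F^2$. Its integral thus tends to zero.

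Combining (9) for $g=\chi_KW$ with Step 3 and (10), and letting $K\to\infty$, gives

$$\int P\operatorname{tr}(\Lambda T)\,dz\le\int\frac{\|J\|_G^2}\rho\,dz.$$

Finally, $\langle S,GH\rangle_F=\langle G^{1/2}S\Lambda,\,G^{1/2}H\rangle_F$. By Cauchy-Schwarz, the square of (8) is at most

$$\int P\operatorname{tr}(\Lambda T)\,dz\ \int P\operatorname{tr}(H^2G)\,dz.$$

Integrating by parts with $\nabla_xP=-x\rho$ turns the last factor into $\int\langle H^2z,\nabla\varphi\rangle\rho\,dz$. ∎

#### A.1.3 An inequality on Laguerre facets

Let $\psi$ minimize (2) for $\alpha=\rho\,dz$. Put $u_i(z)=\langle z,y_i\rangle-\psi_i$ and $\varphi=\max_iu_i$. The cells $\mathrm{Lag}_i=\{u_i=\varphi\}$ are convex polyhedra of mass $w_i$, with nonempty and disjoint interiors.

Let $\Gamma_{ik}=\mathrm{Lag}_i\cap\mathrm{Lag}_k$ and $e_{ik}=y_i-y_k$. Let $\omega_{ik}$ be the codimension-one Hausdorff measure on $\Gamma_{ik}$, divided by $\|e_{ik}\|$. Different facets overlap only in null sets. Set

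$$E=\int\langle H^2z,\nabla\varphi\rangle\,\rho\,dz .$$

**Lemma 2.** *There is $\zeta\in\mathbb R^N$ such that*

$$\sum_{i<k}\int\big(\langle e_{ik},Hz\rangle-\zeta_i+\zeta_k\big)^2\rho\,d\omega_{ik}\le E. \tag{12}$$

*Proof.* Let $\omega=\sum_{i<k}\omega_{ik}$, and let $e=e_{ik}$ on $\Gamma_{ik}$ for $i<k$. In the sense of distributions,

$$\nabla\sum_i\zeta_i\mathbf 1_{\mathrm{Lag}_i}=\sum_{i<k}(\zeta_i-\zeta_k)\,e_{ik}\,\omega_{ik},\qquad \nabla^2\varphi=ee^\intercal\omega. \tag{13}$$

Mollify $\varphi$ at scale $\tau$ and add $\frac\tau2\|z\|^2$. Since $\varphi$ is convex and Lipschitz, Lemma 1 applies to the result. Letting $\tau\to0$ gives, for every test flux $J$,

$$\Big(\int\langle e,Hz\rangle\langle e,J\rangle\,d\omega\Big)^2\le E\int\frac{\langle e,J\rangle^2}\rho\,d\omega.$$

Here the integrals involving $J$ converge because $J$ has compact support, and $E\ge0$ arises by dominated convergence.

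In $L^2(\rho\,\omega)$, let $g$ be the projection of $\langle e,Hz\rangle$ onto the closure of $\{\langle e,J\rangle/\rho: J\text{ a test flux}\}$. The last inequality gives $\int g^2\rho\,d\omega\le E$.

The locally finite vector measure $(\langle e,Hz\rangle-g)\,e\,\omega$ annihilates all test fluxes, so it is curl-free. By the Poincaré lemma for distributions, it is the gradient of a function of locally bounded variation. That function equals a constant $\zeta_i$ on the interior of each cell, where its gradient vanishes. Comparing with (13) gives $g=\langle e_{ik},Hz\rangle-\zeta_i+\zeta_k$ for $\omega_{ik}$-almost every $z$. ∎

#### A.1.4 The second variation

**Lemma 3.** *There is $b\in\mathbb R$ such that $F_\nu(I+2tH)\le F_\nu(I)+bt+o(t^2)$ as $t\to0$.*

*Proof.* Let $Z_t=(I+2tH)^{1/2}=I+tH-\frac{t^2}2H^2+O(t^3)$, acting on $\mathbb R^{d+m}$. With $\zeta$ from Lemma 2, put

$$h_i^t(z)=t^{-1}\langle(Z_t-I)z,y_i\rangle-\zeta_i,\qquad h_i^0(z)=\langle Hz,y_i\rangle-\zeta_i.$$

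Use $\psi+t\zeta$ as a competitor in (2). On $\mathrm{Lag}_i$,

$$\max_k(u_k+th_k^t)\le u_i+th_i^t+\sum_{k\ne i}\big(u_k-u_i+t(h_k^t-h_i^t)\big)_+.$$

Let $I_{ik}(t)$ be the integral of the $k$-th summand over $\mathrm{Lag}_i$ against $\rho$. Since the cells have masses $w_i$,

$$F_\nu(I+2tH)\le\int\langle Z_tz,\nabla\varphi\rangle\rho\,dz+\sum_{i\ne k}I_{ik}(t).$$

The first term is $F_\nu(I)+bt-\frac{t^2}2E+O(t^3)$, with $b=\int\langle Hz,\nabla\varphi\rangle\rho\,dz$.

In $I_{ik}(t)$, substitute $z=z'+|t|\tau\,e_{ik}/\|e_{ik}\|^2$, where $u_i(z')=u_k(z')$ and $\tau\ge0$. Then

$$\frac{I_{ik}(t)}{t^2}=\int_{\{u_i=u_k\}}\int_0^\infty\mathbf 1_{\mathrm{Lag}_i}(z)\,\big(\operatorname{sgn}(t)(h_k^t-h_i^t)(z)-\tau\big)_+\,\rho(z)\,d\tau\,\frac{dz'}{\|e_{ik}\|}.$$

For small $t$, the integrand vanishes unless $\tau\le C(1+\|z'\|)$, and it is at most $C(1+\|z'\|)e^{-c\|z'\|^2}$. As $\mathrm{Lag}_i$ is closed, the reverse Fatou lemma gives

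$$\limsup_{t\to0^\pm}\frac{I_{ik}(t)}{t^2}\le\frac12\int\big(\pm(h_k^0-h_i^0)\big)_+^2\,\rho\,d\omega_{ik}.$$

Pairing $(i,k)$ with $(k,i)$ and using (12), we find $\sum_{i\ne k}I_{ik}(t)\le\frac{t^2}2E+o(t^2)$. ∎

*Proof of Theorem 2.* Let $B\succ0$ and let $B'$ be symmetric. Write $B+tB'=B^{1/2}(I+2tH)B^{1/2}$. By orthogonal invariance, $F_\nu(B+tB')=F_{\nu'}(I+2tH)$, where $\nu'$ is the image of $\nu$ under $B^{1/2}\oplus I_m$. Lemma 3 applied to $\nu'$ gives

$$\limsup_{t\to0}\frac{F_\nu(B+tB')+F_\nu(B-tB')-2F_\nu(B)}{t^2}\le0.$$

By Schwarz's criterion, a continuous function on an interval with this property at every point is concave. So $F_\nu$ is concave on positive definite matrices, and by continuity on $\mathbb S_+^d$. ∎

### A.2 Proof of Theorem 1

Since $d_1\le d_0$, we can write $A=QB^{1/2}$ with $B=A^\intercal A$ and $Q^\intercal Q=I_{d_1}$. For $X\sim\mu_0$, the pair $(Q^\intercal X,\|X\|^2)$ has the law of $((X_1,\dots,X_{d_1}),\|X\|^2)$. Therefore

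$$\Phi(A)=32\operatorname{tr}B-F_\nu(B\oplus0)=:\Psi(B).$$

Here $F_\nu$ is built from the admissible pair $(X,\|X\|^2)$, and $\nu$ is the law of $(32Y,0,4\|Y\|^2)\in\mathbb R^{d_0+1}$ for $Y\sim\mu_1$. Theorem 2 shows that $\Psi$ is convex, so its minimizers form a convex set.

The remaining claim follows by a familiar factorization argument (cf. [5]). If $\Psi(B')<\Psi(B)$, then $A_t=Q((1-t)B+tB')^{1/2}$ tends to $A$ as $t\downarrow0$, and $\Phi(A_t)<\Phi(A)$ for $0<t\le1$. So $A$ is not a local minimizer. ∎

### A.3 Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For part 1, write $\frac12\Sigma_\pi=QB^{1/2}$ with $B\succ0$. Stationarity and (3) give $\Psi(B)=\operatorname{dis}(\pi)-\mathsf D_1$, and

$$\Psi(B')\le L(QB'^{1/2},\pi)=\Psi(B)+32\|B'^{1/2}-B^{1/2}\|_F^2\quad\text{for all }B'\succeq0.$$

Let $B^\star$ minimize $\Psi$ and put $H=B^\star-B$. For small $t>0$, the matrix $B-tH$ is positive definite, and convexity gives

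$$t\big(\Psi(B)-\Psi(B^\star)\big)\le\Psi(B-tH)-\Psi(B)\le Ct^2.$$

Hence $\Psi(B)=\Psi(B^\star)$, and $\pi$ is optimal.

For part 2, let $\pi$ be a local minimizer and put $A=\frac12\Sigma_\pi$. By (4), $\pi$ solves $\mathsf{OT}_A$, and every other solution $\pi'$ has $\Sigma_{\pi'}=\Sigma_\pi$.

We show that the solution is unique. Let $\psi$ be an optimal dual vector. Suppose that the polynomials $c_A(\cdot,y_i)-\psi_i$ and $c_A(\cdot,y_k)-\psi_k$ coincide for some $i\ne k$. Pool the mass sent to $y_i$ and $y_k$. Send to $y_i$ either the portion of mass $w_i$ with the smallest first coordinate or the portion with the largest, and send the rest to $y_k$. Both plans solve $\mathsf{OT}_A$, but their cross-correlations differ, a contradiction. Thus the polynomials are distinct, ties are $\mu_0$-negligible, and $\pi$ is the only solution.

Now let $A_j\to A$, and let $\pi_j$ solve $\mathsf{OT}_{A_j}$. The set $\Pi(\mu_0,\mu_1)$ is weakly compact and $L$ is jointly continuous, so uniqueness forces $\pi_j\to\pi$. For large $j$, (3) and local minimality give

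$$\Phi(A_j)\ge\operatorname{dis}(\pi_j)-\mathsf D_1\ge\operatorname{dis}(\pi)-\mathsf D_1=\Phi(A).$$

So $A$ is a local minimizer of $\Phi$, and Theorem 1 applies. ∎

*Proof of Corollary 1.* Irreducibility implies that $\mu_1$ is centered. Let $h(x')=\max_i\langle x',y_i\rangle$. The proposed map is $\nabla h(x')$, and by symmetry it induces a coupling $\pi$ of $\mu_0$ and $\mu_1$.

The last $d_0-d_1$ rows of $\Sigma_\pi$ vanish. Its top block $\mathbb E[X'\nabla h(X')^\intercal]$ commutes with the group. This block is symmetric, because $\mathbb Eh(OX')$ is constant over rotations $O$. By irreducibility it equals $aI$, and taking traces gives $a=\mathbb Eh(X')/d_1>0$.

For $A=\frac12\Sigma_\pi$, the cost is $c_A(x,y_i)=-4\|x\|^2-16a\langle x',y_i\rangle$, which the map minimizes pointwise. So $\pi$ is stationary with full rank, and it is optimal by Theorem 3. The formula follows from $\|\Sigma_\pi\|_F^2=d_1a^2$. ∎

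### A.4 Proof of Proposition 1

For part 1, we use the Gumbel representation of entropic transport (cf. [12]). The regularized value is

$$\max_\psi\Big\{\sum_iw_i\psi_i-\lambda\int\log\sum_iw_i\,e^{(\psi_i-c_A(x,y_i))/\lambda}\,d\mu_0\Big\}.$$

Let $g_1,\dots,g_N$ be independent standard Gumbel variables, independent of $X$. The quantity $\mathbb E\max_i(a_i+\lambda g_i)-\lambda\log\sum_ie^{a_i/\lambda}$ does not depend on $a$. Up to a constant independent of $A$, the regularized value is therefore the unregularized OT value from $(X,g)$ to $\mu_1$ with cost $c_A(x,y_i)-\lambda g_i$. The Gumbel density is log-concave, so $(X,R)$ with $R=(\|X\|^2,g)$ is admissible. The proof of Theorem 1 now applies.

For part 2, double centering gives $\mathsf d(y_i,y_k)^2=t_i+t_k-2K_{ik}$, with $K$ symmetric and $Kw=0$. By the spectral theorem,

$$K_{ik}=\langle y_i^+,y_k^+\rangle-\langle y_i^-,y_k^-\rangle,$$

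where the $y_i^\pm\in\mathbb R^{k_\pm}$ are centered and $k_++k_-\le N-1\le d_0$. Write $t(y_i)=t_i$ and $\Sigma_\pi^\pm=\int x(y^\pm)^\intercal d\pi$. Up to a constant determined by the marginals,

$$\operatorname{dis}(\pi)=-4\int\|x\|^2t(y)\,d\pi-8\|\Sigma_\pi^+\|_F^2+8\|\Sigma_\pi^-\|_F^2.$$

So $\mathsf D^2$ is that constant plus the minimum over $A\in\mathbb R^{d_0\times k_+}$ of

$$32\|A\|_F^2+\min_\pi\Big\{-4\int\|x\|^2t(y)\,d\pi-32\langle A,\Sigma_\pi^+\rangle_F+8\|\Sigma_\pi^-\|_F^2\Big\}. \tag{14}$$

Write $8\|\Sigma\|_F^2=\max_{A'}\{-32\|A'\|_F^2-32\langle A',\Sigma\rangle_F\}$. By Sion's minimax theorem, (14) equals

$$\sup_{A'}\Big\{32\|A\|_F^2-32\|A'\|_F^2-F\big([A\ \ A']^\intercal[A\ \ A']\big)\Big\},$$

where $F$ is concave by Theorem 2, as in Appendix A.2.

Suppose $B=A^\intercal A\succ0$. Decompose $A'=AZ+A''$ with $A^\intercal A''=0$. Then $Z$ is arbitrary, and $B''=A''^\intercal A''$ ranges over $\mathbb S_+^{k_-}$ because $d_0-k_+\ge k_-$. For fixed $(Z,B'')$, the joint Gram matrix

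$$[I\ \ Z]^\intercal B\,[I\ \ Z]+(0\oplus B'')$$

is affine in $B$, and so are the two squared norms. Hence (14) is a supremum of convex functions of $B$. Continuity extends convexity to singular $B$. ∎

### A.5 Proof of Theorem 4

Let $\Phi_n(A)=32\|A\|_F^2+\mathsf{OT}_A(\hat\mu_{0,n},\mu_1)$. Put

$$\eta=\sup_{\|A\|_F\le2}|\Phi_n(A)-\Phi(A)|,\qquad t=\varepsilon\delta^3=\varepsilon^{5/2}d_1^{-3/2}.$$

By Lemma 5 in Appendix B and the inequalities of Markov and Chebyshev, with probability at least $0.9$ we have $\eta\le\varepsilon t$ and $\int\|x\|\,d\hat\mu_{0,n}\le2$. We work on this event. For couplings of $\hat\mu_{0,n}$ and $\mu_1$, we keep the definition $L(A,\pi)=32\|A\|_F^2+\int c_A\,d\pi$.

By Mirsky's singular value inequality, $[A]_\delta$ is a nearest point to $A$ in $\mathcal A=\{A:A^\intercal A\succeq\delta^2I\}$. Hence $A_{k+1}$ minimizes $L(\cdot,\pi_k)$ over $\mathcal A$. Also $\|[A]_\delta-A\|_F\le\sqrt\varepsilon\le\frac14$ and $\|\Sigma_{\pi_k}\|_F\le2$, so $\|A_k\|_F\le\frac54$.

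Let $\pi^\star$ solve (1), and put $A^\star=\frac12\Sigma_{\pi^\star}$ and $A^\circ=[A^\star]_\delta$. Then $\|A^\star\|_F\le\frac12$. By (3), $\Phi(A)\le\min\Phi+32\|A-A^\star\|_F^2$ for all $A$. In particular,

$$\Phi(A^\circ)\le\min\Phi+32\varepsilon,\qquad \Phi(A_0)\le\min\Phi+18.$$

Fix $k$ and set $\Delta_k=\Phi(A_k)-\Phi(A^\circ)$. Write $A_k=QB^{1/2}$ and $H=A^{\circ\intercal}A^\circ-B$, so that $\|H\|_F\le3$. For $|\tau|\le t$, define

$$Z_\tau=(B+\tau H)^{1/2},\qquad h(\tau)=L(QZ_\tau,\pi_k).$$

On this interval, $Z_\tau\succeq\frac\delta2I$ and $\|Z_\tau\|_F\le2$. Differentiating $Z_\tau^2=B+\tau H$ gives

$$Z\dot Z+\dot ZZ=H,\qquad Z\ddot Z+\ddot ZZ=-2\dot Z^2.$$

Thus $\|\dot Z\|_F\le3/\delta$ and $\|\ddot Z\|_F\le18/\delta^3$. As $\|Z_\tau\|_F^2$ is affine in $\tau$,

$$|h''|=32\,|\langle Q\ddot Z,\Sigma_{\pi_k}\rangle_F|\le1152\,\delta^{-3}.$$

It follows that

$$h(t)\le2h(0)-h(-t)+1152\,\varepsilon t. \tag{15}$$

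We bound the three values of $h$. Since $QZ_t\in\mathcal A$,

$$h(t)\ge L(A_{k+1},\pi_k)\ge\Phi(A_{k+1})-\eta.$$

Next, $h(0)=\Phi_n(A_k)\le\Phi(A_k)+\eta$. Finally, by Theorem 1,

$$h(-t)\ge\Psi(B-tH)-\eta\ge\Phi(A_k)+t\Delta_k-\eta.$$

Inserting these bounds in (15) gives $\Delta_{k+1}\le(1-t)\Delta_k+1156\,\varepsilon t$. Therefore $\Delta_k\le18e^{-tk}+1156\,\varepsilon$.

For $k\ge t^{-1}\log(1/\varepsilon)$ we conclude that $\Phi(A_k)\le\min\Phi+C\varepsilon$. The first claim follows from $\eta\le\varepsilon$, and the second from (3). ∎

### A.6 Proof of Corollary 2

Let $\hat\mu_1$ be the empirical target, with weights $\hat w_i$. Put $\chi^2=\sum_i(\hat w_i-w_i)^2/w_i$, so that $\mathbb E\chi^2\le N/\ell$.

Given $\pi\in\Pi(\mu_0,\mu_1)$, remove the fraction $(1-\hat w_i/w_i)_+$ of the mass sent to $y_i$, and reassign it to obtain $\pi'\in\Pi(\mu_0,\hat\mu_1)$. By Cauchy-Schwarz and $M_4(\mu_0)\le1$,

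$$\int(1+\|x\|^2)\,d|\pi'-\pi|\le4\chi .$$

The term $\|x-x'\|^4$ contributes equally to both distortions. The rest of the integrand in (1) is at most $C(1+\|x\|^2+\|x'\|^2)$ in absolute value. Hence $|\operatorname{dis}(\pi')-\operatorname{dis}(\pi)|\le C\chi$.

The same construction works in the opposite direction, since $\sum_{i:\hat w_i>w_i}(\hat w_i-w_i)^2/\hat w_i\le\chi^2$. So

$$|\mathsf D(\mu_0,\hat\mu_1)^2-\mathsf D(\mu_0,\mu_1)^2|\le C\chi .$$

Center $\hat\mu_1$, scale both marginals by $\frac12$, and apply Theorem 4 with $\varepsilon=\ell^{-1/2}/16$. Markov's inequality for $\chi^2$ completes the proof. ∎

## B Auxiliary results

**Lemma 4** (Reverse Cauchy-Schwarz inequality). *Let $\mathcal Q$ be a symmetric bilinear form with at most one positive eigenvalue, and suppose $\mathcal Q(a,a)>0$. Then $\mathcal Q(\xi,\xi)\le\mathcal Q(\xi,a)^2/\mathcal Q(a,a)$ for all $\xi$.*

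*Proof.* The vector $\xi'=\xi-a\,\mathcal Q(\xi,a)/\mathcal Q(a,a)$ is $\mathcal Q$-orthogonal to $a$. If $\mathcal Q(\xi',\xi')>0$, then $\mathcal Q$ would be positive definite on a plane. So $\mathcal Q(\xi',\xi')\le0$, which is the claim. ∎

**Lemma 5** (Uniform sampling error). *In the setting of Section 4,*

$$\mathbb E\sup_{\|A\|_F\le2}\big|\mathsf{OT}_A(\hat\mu_{0,n},\mu_1)-\mathsf{OT}_A(\mu_0,\mu_1)\big|\le C\sqrt{\frac{(N+d_0d_1)\log(2N)}n}$$

*for a universal constant $C$.*

*Proof.* This is a version of [19, Lemma 1] that allows unbounded support. By duality, the supremum is at most $\sup_g|\int g\,d(\hat\mu_{0,n}-\mu_0)|$ over the functions

$$g(x)=\min_i\{c_A(x,y_i)-\psi_i\},\qquad \|A\|_F\le2,\quad \max_i\psi_i=0.$$

These have the envelope $4\|x\|^2+64\|x\|$, whose $L^2(\mu_0)$ norm is at most $68$.

Put $q=N+d_0d_1$. Which of $k\ge q$ given points lie in the subgraph of $g$ is determined by the signs of $kN$ affine functions of the $q$ parameters $(A,\psi)$. There are at most $(CkN/q)^q$ such sign patterns. The class is therefore VC-subgraph with index at most $Cq\log(2N)$.

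For a VC-subgraph class of index $V$, the expected supremum is at most $C\sqrt{V/n}$ times the $L^2$ norm of the envelope [24, Theorems 2.6.7 and 2.14.1]. This gives the claim. ∎
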